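# On the Hardness of Sampling Long Paths in Grids Without Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampling of simple paths between two vertices of an $n$-vertex grid without holes, where a path of length $\ell$ has weight $\lambda^\ell$. Montanari and Penna showed that this takes polynomial time for every $\lambda$ if the paths are monotone in the vertical direction. We show that this restriction cannot be dropped when $\lambda$ is large. Under the randomized Exponential Time Hypothesis, there is a constant $c>0$ such that no approximate sampler runs in time $n^{O(1)}\lambda^{c/\log\log\lambda}$, and none runs in polynomial time when $\lambda=n^{\omega(\log\log n)}$. Our construction also shows that the longest path and longest cycle problems are NP-complete in these grids.

## 1 Introduction

A natural way of choosing a random simple path $P$ between two vertices $s$ and $t$ is the Gibbs distribution

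$$\pi(P)\propto\lambda^{|P|}, \tag{1}$$

where $|P|$ is the number of edges of $P$. Montanari and Penna [8] studied this distribution on sub-grids of the 2D lattice without holes. For *vertical-monotone* paths they gave a local Markov chain with mixing time $O(n^3/\lambda^2)$ for $\lambda\le1$. They also gave a dynamic program that counts such paths by length and samples them exactly for every $\lambda$. Their chains can mix slowly when $\lambda>1$, and they suggest that non-local transitions, designed for a specific class of graphs, might do better. We ask what *any* algorithm can achieve on their class of grids once all simple paths are allowed.

For larger classes of graphs the problem is known to be hard. Following Jerrum, Valiant and Vazirani [6], Najt, DeFord and Solomon [9] proved that uniform sampling of simple cycles in planar graphs is intractable. In grids with holes, Hamiltonicity is NP-complete [5] and counting simple paths is #P-complete [7]. The grid reductions draw a planar graph in the lattice, and its faces become holes.

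Without holes, the evidence has been less clear. Frieze and Pegden [3] prove slow mixing of a related local chain on simple subgraphs of the grid, but this does not exclude other algorithms. Pegden and Sevekari [10] sample nearly shortest lattice paths efficiently. At the other extreme, Umans and Lenhart [13] find Hamiltonian cycles in grids without holes in polynomial time (see also Sheffield [11]). Asgharian Sardroud and Bagheri [1] approximate the longest cycle in these grids and leave its exact complexity open.

### 1.1 Our Results

Our main result is a lower bound in terms of $\lambda$ (Theorem 13). Under the randomized Exponential Time Hypothesis, there is a constant $c>0$ such that no algorithm samples approximately from (1), on all grids without holes, in time

$$n^{O(1)}\,\lambda^{c/\log\log\lambda}.$$

This covers every Markov chain, local or not, whose steps can be simulated efficiently. Under the same hypothesis, polynomial-time sampling fails as soon as $\lambda=n^{\omega(\log\log n)}$, which is only slightly more than polynomial (Corollary 14). We prove no hardness for constant or polynomially bounded $\lambda$.

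The construction also shows that finding a longest $st$-path, a longest path, or a longest cycle in these grids is NP-hard (Theorem 15). Hence the dynamic program of [8] for counting paths by length has no polynomial-time extension to all simple paths, even approximately, unless P = NP.

Hardness of optimization alone would not give our main result. The usual argument takes $\lambda$ exponential in $n$, so that longest paths outweigh all others. On our graphs this gives a time bound of only $2^{\Omega((\log\lambda)^{1/4})}$. We must instead control the *number* of nearly longest paths. We encode a formula with $m$ clauses in a grid with $O(m^4)$ vertices (Sections 3 and 4). We then show that, for a satisfiable formula, giving up $j$ edges multiplies the number of paths by at most $m^{O(mj)}$ (Section 5).

Two of our tools are classical. The color count in Lemma 1 is the one behind height functions [11, 12]. Merging cycles by flipping a square, or a strip of squares, is the basic operation of [13].

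## 2 Preliminaries

**Grids and samplers.** A *solid grid* is a finite connected induced subgraph of $\mathbb Z^2$ whose bounded faces are unit squares. It is thus a sub-grid without holes in the sense of [8]. A *sampler* receives a solid grid with $n$ vertices, two vertices $s,t$, and an integer $\lambda\ge4$. It returns a simple $st$-path whose distribution is within total variation distance $1/4$ of (1). Logarithms are in base 2.

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\delta m})$. By the sparsification lemma [4], this is equivalent to the version that counts variables.

**Colors and cuts.** A vertex $(x,y)$ is *black*, with charge $+1$, if $x+y$ is odd. Otherwise it is *white*, with charge $-1$. A vertical edge is *rising* if its lower end is black.

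A *configuration* is a set of edges in which every vertex has degree 2 or 0. Vertices of degree 0 are *vacancies*. A configuration is determined by its vacancies and vertical edges, since these force the horizontal edges one at a time from the end of each row.

We compare a configuration $C$ with a base configuration $B$. For a set $S$ of vertices, let $d(S)$ be the total charge of the vacancies of $C$ in $S$, minus the same quantity for $B$. An edge leaving $S$ *deviates* in $C$ if its end in $S$ is black and it is unused, or its end in $S$ is white and it is used. Let $\mathrm{dev}_C(S)$ count these edges.

**Lemma 1.** *For every $S$, it holds that $\mathrm{dev}_C(S)=\mathrm{dev}_B(S)+2d(S)$.*

*Proof.* Sum charge times degree in $C$ over $S$. The result is twice the charge of the non-vacant vertices of $S$. Edges inside $S$ cancel, so the sum also equals the number of edges leaving $S$ from a black vertex, minus $\mathrm{dev}_C(S)$. Subtract the same identity for $B$. □

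We call $S$ *positive* if no leaving edge deviates in $B$, and *negative* if all do. Then $d(S)\ge0$ or $d(S)\le0$, respectively. In both cases $d(S)=0$ implies that $C$ and $B$ agree on all edges leaving $S$.

**Trees.** We use the following case of the bijective exchange theorem for matroids.

**Lemma 2 (Brualdi [2]).** *If $T$ and $T'$ are trees on the same vertex set, there is a bijection $f:E(T)\to E(T')$ such that each $e$ lies on the path of $T$ between the ends of $f(e)$.*

## 3 A Family of Solid Grids

We build a grid $G$ and its base configuration $B$ from bottom to top. Unless stated otherwise, the vertical edges of $B$ are exactly the rising edges of $G$.

**Loops and gaps.** *Slot* $i$ consists of columns $4i,\dots,4i+3$. A row $y$ is *plain* if it fills consecutive slots and $B$ pairs each of its vertices $(2x,y)$ with $(2x+1,y)$. In a stack of plain rows, each slot carries two zigzag strands of $B$.

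The two strands can be joined in an even row $y$. A *lower cap* is the path $(4i+1,y),(4i+2,y),(4i+3,y)$, with the slot filled above it. An *upper cap* is the path $(4i,y),(4i+1,y),(4i+2,y)$, with the slot filled below it.

The cycles of $B$ are called *loops*. A loop is *alive* between its lower and upper end. A *gap* is a pair of loops in neighboring slots, and it is alive while both loops are.

The grid starts with a lower cap in slot 0 and row 0, and we set $s=(1,0)$ and $t=(2,0)$. It continues with a sequence of *bands*. Each band starts at an odd row and ends at an even row, and its first two and last two rows are plain. After the last band a single loop is alive, which we finish with a plain row and an upper cap. There are four kinds of bands.

**Caps.** A cap band starts or ends one loop at the left or right side. It thus *opens* or *closes* one gap.

**Notches.** Take six plain rows and delete the leftmost vertex of the third and of the fourth row. These two rows form a *notch*. Number the remaining positions in each of them $1,\dots,2k-1$, where $k$ is the number of strands. In $B$, the leftmost strand passes straight through position 1.

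**Forks.** A *lower $(a,b)$-fork*, with $1\le a,b\le11$, starts $a+1+b$ loops at the right side: $a$ left loops, a central loop, and $b$ right loops. Put a local origin in an even row and in the third column of the central slot. The new slots are filled from local row 1 upwards. The fork consists of:

- the vertices $(x,0)$ with $-4a-1\le x\le4b+1$;
- the black vertex $z=(0,-1)$;
- the *right prong*, which is $\{1,\dots,4b\}\times\{-2b,\dots,-1\}$ together with the triples $\{4k-2,4k-1,4k\}\times\{-2b-1\}$ for $1\le k\le b$;
- the *left prong*, which is the mirror image of this shape under $x\mapsto-x$, with $a$ in place of $b$.

In $B$, the vertex $z$ is vacant and the central loop contains the path $(-1,0),(0,0),(1,0)$. On the right, for $i\ge1$, the configuration $B$ pairs columns $2i,2i+1$ in row 0 and columns $2i-1,2i$ in rows $-2b,\dots,-1$. It also contains both edges of each triple (Figure 1). The left side is mirrored.

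From left to right, this fork opens one gap next to the old loops, a *left group* of $a$ gaps, and a *right group* of $b$ gaps. Column $-4a-2$ separates it from the old loops, so all edges leaving the fork go up from row 0.

A half-turn $(x,y)\mapsto(4i+3-x,\,2k-y)$ of the global coordinates exchanges the colors and preserves slots and rising edges. An *upper $(a,b)$-fork* is the image of a lower $(b,a)$-fork under such a map. It closes, at the left side, a left group of $a$ gaps, a right group of $b$ gaps, and one further gap.

```
|   |   |   |   |   |        |   |   |   |   |   |
o-o-o o-o o-o o-o o-o        o-o o-o o o-o o-o o-o
      |   |   |   |            |   | | |   |   |
  z o-o o-o o-o o-o            z-o o-o o-o-o o-o
    |   |   |   |                |           |
    o-o o-o o-o o-o              o o-o-o-o-o o-o
      |   |   |   |              | |       |   |
    o-o o-o o-o o-o              o o-o-o-o o o-o
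    |   |   |   |                |       | | |
    o-o o-o o-o o-o              o-o-o o-o o o-o
      |   |   |   |                  | |   |   |
      o-o-o   o-o-o                . o-o   o-o-o
```

*Fig. 1: Columns $-1,\dots,9$ of a lower fork with $b=2$: the base configuration (left) and a full filling (right).*

**Ramps.** A ramp starts with two plain rows of $w$ vertices. Each of the next $w$ rows, with its horizontal edges of $B$, is the previous row shifted one column to the right. Two more plain rows follow. Since $4$ divides $w$, every loop arrives in a new slot, and no gap changes. Ramps play no logical role. They will confine the effect of extra vacancies.

**Remark 3.** The grid is solid. In a cap or fork band, an absent lattice point can move vertically through absent points to a plain row, and then sideways to infinity. In the other bands every row is an interval. Moreover, the gaps form a tree $T$ on the loops, since loops can be added one at a time, each with one new gap.

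The edges of $B$ leaving a notch or a fork are its *terminals*. Each terminal belongs to a loop. A *link* of a configuration is a path inside the notch or fork that joins two terminals.

```
|   |   |   |        |   |   |   |
o o-o o-o o-o        o-o o-o-o o-o
| |   |   |            |       |
o o-o o-o o-o        o-o o-o-o o-o
|   |   |   |        |   |   |   |
```

*Fig. 2: A notch on two loops, in state 1 (left) and state 4 (right).*

**Lemma 4.** *Suppose that a configuration covers a notch and leaves it exactly through the terminals. Then the notch is in one of the states $i=1,\dots,2k-1$, all of which are possible. For odd $i$, every lower terminal is linked to the terminal above it. For even $i$ the same holds, except that the two lower terminals at positions $i\pm1$ are linked to each other, and so are the two upper ones.*

*Proof.* The lower row has $k$ white vertices, at the odd positions, each with a terminal. It has $k-1$ black vertices. Let $r_o$ and $r_e$ count the used vertical edges inside the notch at odd and even positions. Counting the horizontal edges of the lower row from both colors gives $k-r_o=2(k-1)-r_e$, that is,

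$$r_o+(k-1-r_e)=1.$$

So the vertical edges are those at even positions, with exactly one position $i$ added or removed. In both rows the horizontal edges must then pair up consecutive vertices from each end towards $i$. This gives the stated links. □

In state $4g$ the notch links its $g$-th and $(g+1)$-th loops, and we say that it *bridges* their gap. No other state links different loops.

A *filling* of a fork is the restriction to the fork of a configuration with exactly one vacancy there. It *selects* the left group if the vacancy is in the left prong, and the right group otherwise. It is *full* if it contains no cycle and its links connect all loops of the selected group, the central loop included.

**Lemma 5.** *Every configuration has a vacancy in every fork. If it has exactly one, it leaves the fork exactly through the terminals, and links between different loops occur only within the selected group. The number of full fillings that select a given group of $k$ gaps is a number $c_k\ge1$ depending only on $k$.*

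The proof is in Appendix A.1.

## 4 Encoding a Formula

**Programs.** A *program* is a sequence of instructions acting on a binary word that is empty at the start and at the end. There are two instructions, whose positions and sizes are fixed in advance:

1. *Insert* $u^p\bar u^p$, where $1\le p\le3$, the bit $u$ is chosen freely, and $\bar u=1-u$.
2. *Delete* a block of $2h$ consecutive letters, where $1\le h\le4$.

A *run* is a choice of the inserted bits such that every deleted block has equally many ones and zeros.

**Lemma 6.** *Given a 3-CNF formula with $m\ge2$ clauses, one can compute in polynomial time a program that has a run if and only if the formula is satisfiable. It has $O(m^2)$ instructions and uses words of length $O(m)$. All but $O(m)$ insertions belong to* rewrites, *which are triples of consecutive instructions that can be executed in at most one way from any word.*

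*Proof.* Consider a block of $k$ letters with $\sigma$ ones, and let $p>q$. A rewrite inserts $u^p\bar u^p$ before the block, inserts $v^q\bar v^q$ in the middle of the new letters, and deletes $\bar v^q\bar u^p$ together with the block. It thus replaces the block by $u^pv^q$, subject to

$$pu+qv=\sigma+(p+q-k)/2.$$

This equation has at most one solution. The choices $(p,q)=(3,2),(3,1),(2,1)$ give, for all bits $\xi$ and $\eta$,

$$\eta\to\eta^3\bar\eta^2,\qquad \xi\eta^3\to\eta^3\xi,\qquad \xi\bar\eta^2\to\bar\eta^2\xi .$$

Applying these in turn and then deleting $\eta^2\bar\eta^2$ swaps two adjacent letters $\xi\eta$. The first rewrite also turns $\eta^k\bar\eta^k$ into $\eta^{k+2}\bar\eta^{k+2}$, while deleting the middle pair lowers $k$ by one.

Introduce one new variable $f$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the equation

$$\ell_1+\ell_2+\ell_3+f+u+v=3,$$

where $u$ and $v$ are new variables for this clause. The system is invariant under complementing all variables, so we may assume $f=0$. It is therefore solvable exactly when the formula is satisfiable.

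For each variable $\eta$ with $k$ occurrences in the system, the program creates $\eta^k\bar\eta^k$, starting from one insertion. With $O(m^2)$ swaps it arranges the six literals of each equation in one block, and their complements in another. It then deletes all blocks. □

**Wires and gates.** We represent a letter by a *wire* of four consecutive gaps. The two outer gaps are *spacers* and the two inner ones form its *core*. We also use short-lived *thin* gaps, called $\alpha$ at the left side and $\beta$ at the right side.

To *read* the leftmost wire, we close its first spacer with a cap, open a gap $\alpha$ at the left with a cap, and place a notch. We then place an upper $(1,2)$-fork, whose groups are $\{\alpha\}$ and the core. This fork also closes the second spacer. There are three kinds of *gates*:

- *Copy.* A lower $(2,1)$-fork opens a spacer, a core as its left group, and a gap $\beta$ as its right group. We read one wire. Caps at the right then close $\beta$ and open the second spacer.
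- *Insert.* A lower $(4p-1,4p-1)$-fork followed by a cap opens $2p$ wires. Each group contains $p$ cores and $2p-1$ spacers.
- *Delete.* Caps open $h$ gaps $\beta$ at the right. We read $2h$ wires, and close the gaps $\beta$ with caps.

**Rounds.** Each instruction becomes one *round*. The round goes through the word from left to right, copies every surviving letter, and places the insert or delete gate at the prescribed position. Old wires leave on the left and new ones enter on the right, so the order is preserved.

Round $r$ then has $K_r$ *final notches*. Here $K_r$ is the number of spacers of the new word, reduced by $2p-1$ if the instruction is an insertion. Every round except the last ends with a ramp. The rows before the first band and after the last band belong to the first and last round, respectively.

This defines $G$. Each round has $O(m)$ rows of $O(m)$ vertices, so $n=O(m^4)$.

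**Weights.** Forks and notches are called *servers*. We give weight 2 to each gap of a core, 3 to each spacer, and 4 to each thin gap. The two groups of a fork have equal weight, which we call its *capacity*. A notch in a gate has capacity 4. A final notch has capacity 3, and no thin gap is alive at it.

Let $\nu$ be the number of wires and $\nu_c$ the number of copy gates. Let $\rho$ be the sum of $p$ over all insertions, which equals the sum of $h$ over all deletions.

**Lemma 7.** *The total weight of the gaps equals the total capacity of the servers.*

*Proof.* By the choice of $K_r$, the weight of the spacers equals the capacity of the final notches plus the spacer part of the capacities of the insert forks. The cores, the gaps $\alpha$ and the gaps $\beta$ weigh $4\nu$, $4\nu$ and $4(\nu_c+\rho)$. The upper forks, the gate notches, the copy forks and the core part of the insert forks have capacities $4\nu$, $4\nu$, $4\nu_c$ and $4\rho$. □

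## 5 Analysis of the Grid

Let $F$ be the number of forks. By Lemma 5, every cycle of $G$ has length $n-F-j$ for some $j\ge0$, which we call its *defect*. Define

$$Q:=c_2^{\,\nu-\rho}\;c_1^{\,\nu_c+\rho}\prod_{\text{insertions}}c_{4p-1}\prod_{\text{deletions}}h!\;\prod_rK_r!\,. \tag{2}$$

**Lemma 8.** *If the program has a run, then at least $Q$ cycles of defect 0 contain the initial cap.*

*Proof.* A run gives every wire a bit. Let each insert fork select the group containing the ones. Let each copy fork select the core if its bit is 1, and $\beta$ otherwise.

When a 0 is read, the upper fork selects the core and the notch bridges $\alpha$. When a 1 is read, the upper fork selects $\alpha$ and the notch bridges a gap $\beta$ of its gate. In a delete gate these notches can be matched to the gaps $\beta$ in $h!$ ways. The final notches of round $r$ can be matched to the remaining spacers in $K_r!$ ways.

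Now choose a full filling of each fork. Every core is selected once, and $\rho$ cores are selected by insert forks. Of the other $\nu+\nu_c$ forks, exactly $\nu-\rho$ therefore select a core. Altogether there are $Q$ choices, and they give different configurations.

Every gap is either bridged or in a selected group, exactly once. Start from $B$ and change the servers one at a time. Since $T$ is a tree, the loops involved in each change lie on distinct current cycles, and the change merges these cycles into one. The result is a single cycle with $F$ vacancies. □

### 5.1 Cycles with a Given Defect

Fix a cycle $C$ of defect $j$. All constants in the $O$-notation are absolute. In particular, a quantity that is $O(mj)$ vanishes when $j=0$.

Let $e_r\ge0$ be the number of vacancies in round $r$ minus its number of forks, and let $e_0=0$. Thus $\sum_re_r=j$. Round $r$ is *clean* if $e_{r-1}=e_r=0$, and *dirty* otherwise. At most $2j$ rounds are dirty.

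**Lemma 9.** *In a clean round, $C$ has one vacancy in each fork and no other. It agrees with $B$ on every edge that meets the round and is not inside a server. Moreover, over all cycles of defect $j$, there are $m^{O(mj)}$ possibilities for the numbers $e_r$, the vacancies in dirty rounds, and the vertical edges with lower end in a dirty round.*

*Proof.* Let $S_y$ be the set of vertices in rows at most $y$. We first show that

$$0\le d(S_y)\le e_r\qquad\text{if $y$ is the last row of the ramp of round $r$.} \tag{3}$$

The lower bound holds because $S_y$ is positive. For the upper bound, let $x_0$ be the last column of the first row of the ramp. Let $S'$ consist of everything below the ramp and the vertices of the ramp in columns at most $x_0$. The last rows of the ramp lie entirely to the right of $x_0$. So the only edges leaving $S'$ are horizontal edges in shifted rows. In these rows $B$ uses exactly the horizontal edges whose left end is white. Hence $S'$ is negative and $d(S')\le0$. Since $S_y\setminus S'$ lies in the ramp, it contains at most $e_r$ vacancies, and (3) follows.

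Let round $r$ be clean. By Lemma 5 its vacancies are as claimed, and the edges leaving each fork $U$ agree with $B$. Hence $d(U)=0$. By (3), $d$ vanishes on the set of earlier rounds, and the edges entering the round from below agree with $B$.

Let $y$ be a row of this round other than the lower row of a notch. Remove from $S_y$ the fork meeting row $y$, if there is one. The remaining set is positive and has $d=0$, so its leaving edges agree with $B$. This determines all vertical edges outside the servers, and therefore the horizontal ones.

Now let round $r$ be dirty. A lower fork is positive and an upper fork is negative. So for each fork $U$, the value $d(U)$ is at most its number of vacancies minus one. A row meets at most one fork. Together with (3), this gives

$$d(S_y)\le e_{r-1}+e_r+2$$

for every row $y$ of the round. Since $\mathrm{dev}_B(S_y)\le1$, Lemma 1 shows that only $O(e_{r-1}+e_r)$ edges leaving $S_y$ deviate.

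The round has $O(m)$ rows of $O(m)$ vertices, and $O(m)+e_r$ vacancies. Its vertical edges and vacancies can thus be chosen in $m^{O(m(e_{r-1}+e_r))}$ ways. We multiply over the dirty rounds and over the $m^{O(j)}$ choices of the numbers $e_r$. □

In particular, Lemmas 4 and 5 apply to all servers in clean rounds. By convention, forks in dirty rounds select their left group.

**Lemma 10.** *All but $O(mj)$ gaps can be assigned to servers of clean rounds, each gap to one server, so that the following holds. A notch receives at most the gap that it bridges. A fork receives only gaps of its selected group, and if it receives all of them then its filling is full.*

The proof, which uses that $C$ is connected, is in Appendix A.2. Fix such an assignment.

No server receives more weight than its capacity. Call a server *tight* if it receives exactly its capacity, and *slack* otherwise. By Lemma 7, the total unused capacity equals the weight of the unassigned gaps. So only $O(mj)$ servers are slack. A tight fork receives its whole selected group, a tight gate notch receives a thin gap, and a tight final notch receives a spacer.

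Call a gap *regular* if it is assigned to a tight server. A server receives at most 11 gaps, so all but $O(mj)$ gaps are regular.

A gate is *sound* if:

- its servers, and the forks that opened the wires it reads, are tight; and
- its thin gaps, and the core gaps of the wires it reads, are regular.

Otherwise it is *faulty*. Each slack server or irregular gap affects $O(1)$ gates, so $O(mj)$ gates are faulty.

Give a wire the bit 1 if the fork that opened it selects the group containing its core, and the bit 0 otherwise. By this definition, an insert gate always produces a word $u^p\bar u^p$.

**Lemma 11.** *The core of a wire read by a sound gate is selected by exactly one of its two forks. A sound copy gate preserves the bit, and a sound delete gate reads exactly $h$ ones. In particular, if $j=0$ then the program has a run.*

*Proof.* A core gap of such a wire is assigned to a tight server, which must be one of its two forks. Both forks are tight, and a tight fork receives every gap that it selects. Hence exactly one of them selects the core.

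If the bit is 0, the upper fork selects the core. The regular gap $\alpha$ must then be assigned to the only notch at which it is alive. If the bit is 1, the upper fork receives $\alpha$. The notch is tight, so it receives a gap $\beta$ of the gate. Thus the number of gaps $\beta$ assigned to notches equals the number of ones read.

In a delete gate, all $h$ gaps $\beta$ are regular and belong to no group, so all are assigned to notches. In a copy gate, $\beta$ is assigned to the notch exactly when the lower fork selects the new core. Finally, if $j=0$ then no gate is faulty. □

**Lemma 12.** *There is an integer constant $\kappa$ such that, for every $j\ge1$, at most $Q\,m^{\kappa mj}$ cycles have defect $j$.*

*Proof.* We specify $C$ in four steps.

1. Give the data for the dirty rounds. By Lemma 9 there are $m^{O(mj)}$ choices.

2. List the faulty gates and the slack final notches. For those in clean rounds, give the fillings and states of their servers. There are $O(mj)$ items, with $m^{O(1)}$ possibilities each. These data fix the output of every faulty gate.

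3. Give the bit of each insertion that is not part of a rewrite. Also give the two inserted bits of each rewrite whose three rounds contain a faulty gate. There are $2^{O(mj)}$ choices. By Lemma 11 every other rewrite is executed correctly, so by Lemma 6 its bits are determined by the incoming word. By induction over the rounds, all bits are now known, and so are the selections of all forks in sound gates.

4. Give the fillings and states of the remaining servers.

It remains to count the choices in step 4. Each remaining fork has a full filling of a known group. The notch of a sound copy gate is determined, and the notches of a sound delete gate have at most $h!$ possibilities.

The tight final notches of round $r$ bridge distinct spacers. If the round has no faulty insert gate, these spacers lie in a known set of size $K_r$, which gives at most $K_r!$ choices. Otherwise there are at most $(K_r+5)!\le m^{O(1)}K_r!$ choices. This second case occurs $O(mj)$ times.

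Since all $c_k\ge1$, we may bound the number of fillings by the product of the numbers $c_k$ over the selected groups of *all* forks. An insert fork contributes $c_{4p-1}$ whichever group it selects. Let $A$ be the number of other forks that select a core. Then $A+\rho$ counts all selections of cores, and by Lemma 11 it differs from $\nu$ by $O(mj)$. These forks therefore contribute

$$c_2^{\,A}\,c_1^{\,\nu+\nu_c-A}\le2^{O(mj)}\,c_2^{\,\nu-\rho}\,c_1^{\,\nu_c+\rho}.$$

By (2), step 4 has at most $Q\,m^{O(mj)}$ choices. The four steps determine all vacancies and vertical edges, and hence $C$. □

### 5.2 The Lower Bounds

**Theorem 13.** *Assuming rETH, there is a constant $c>0$ such that no sampler for solid grids runs in time $n^{O(1)}\lambda^{c/\log\log\lambda}$.*

*Proof.* Given a formula, build $G$ and put $L=n-F-1$. Apart from the single edge $st$, the $st$-paths of length $L-j$ correspond to the cycles of defect $j$ through that edge. By increasing $\kappa$, we may include the one-edge path in the bound of Lemma 12.

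If the formula is unsatisfiable, there is no $st$-path of length $L$, by Lemmas 6 and 11. Suppose that it is satisfiable and that $\lambda\ge4m^{\kappa m}$. By Lemma 8, the paths of length $L$ have total weight at least $Q\lambda^L$. By Lemma 12, all other paths together weigh at most

$$\sum_{j\ge1}Q\,m^{\kappa mj}\lambda^{L-j}\le Q\lambda^L\sum_{j\ge1}4^{-j}=\frac{Q\lambda^L}{3}.$$

So $\pi$ gives length $L$ probability at least $3/4$, and the sampler returns such a path with probability at least $1/2$. Two calls decide satisfiability with bounded error.

Take $\lambda=4m^{\kappa m}$. Then $\log\lambda/\log\log\lambda\le\kappa'm$ for a constant $\kappa'$, and the total time is $m^{O(1)}2^{c\kappa'm}$. For $c<\delta/\kappa'$ this contradicts rETH. □

The same proof rules out samplers polynomial in $n$ and $\log\lambda$, unless NP = RP.

**Corollary 14.** *Let $\lambda(n)=n^{\omega(\log\log n)}$. Assuming rETH, there is no polynomial-time sampler for $n$-vertex solid grids with parameter $\lambda(n)$.*

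*Proof.* Suppose that one runs in time $O(n^k)$, with $k\ge1$. For large $m$, attach a vertical path below $s$ so that the grid has $n=2^{\lceil\delta m/(2k)\rceil}$ vertices, and move $s$ to the end of this path. The grid stays solid, and all path lengths increase by the same amount. Since $\log\lambda(n)=\omega(m\log m)$, we have $\lambda(n)\ge4m^{\kappa m}$ for large $m$. The preceding proof then decides satisfiability in time $m^{O(1)}2^{\delta m/2}$. □

**Theorem 15.** *In solid grids, it is NP-complete to decide whether there is a simple $st$-path, a cycle, or a simple path with free ends of at least a given length.*

*Proof.* All three problems are in NP. The first two are NP-hard by Lemmas 6, 8 and 11.

For the third, delete $t=(2,0)$ and attach vertical paths of $n$ edges below $(1,0)$ and $(3,0)$. The grid remains solid. A path of length at least $2n+(n-F-2)$ must enter both tails. Such a path exists exactly when $G$ has a cycle of defect 0 containing the initial cap. □

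## 6 Conclusion

We have shown that, for large $\lambda$, the efficient exact sampler of [8] depends on the monotonicity of the paths: the absence of holes is not enough. Under rETH, polynomial-time sampling of all simple paths in solid grids fails already for $\lambda=n^{\omega(\log\log n)}$.

The factor $\log\log\lambda$ in Theorem 13 comes from the bound $m^{O(m)}$, rather than $2^{O(m)}$, on the number of configurations freed by one extra vacancy. It would be interesting to remove it. Whether solid grids admit an efficient sampler for polynomially bounded $\lambda$, and in particular for $\lambda=1$, is not decided by our results.

## A Postponed Proofs

### A.1 Lemma 5

*Proof.* By symmetry it suffices to consider a lower fork $U$. This set is positive, so $d(U)\ge0$. The only vacancy of $B$ in $U$ is black, hence every configuration has a black vacancy in $U$.

Suppose that there is no other vacancy in $U$. Then $d(U)=0$, so the edges used to leave $U$ are exactly the terminals. Every black vertex of row 0 has a terminal. The vacancy is therefore $z$ or lies in a prong.

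Suppose that the right prong has no vacancy. For each $y\le-1$, its part in rows at most $y$ is positive. For $y=-1$ this uses that $(1,-1)$, the neighbor of $z$, is white. All these sets have $d=0$, so their leaving edges agree with $B$. The horizontal edges of the prong then agree with $B$ as well. Working inwards from the right end of row 0, the same holds for all edges at the vertices $(x,0)$ with $x\ge2$. Thus the two terminals of each right loop are linked to each other.

The reflection $x\mapsto-x$ gives the same statement for the left prong. So the side that is not selected is as in $B$. This proves the claim about links. It also shows that the number of full fillings depends only on the size of the selected group.

It remains to construct a full filling of the right group. Keep the left side as in $B$, and proceed as follows.

1. Cover the central loop, the vertex $z$, and the top three rows of the first right loop by the two links

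$$(-1,0),(0,0),(0,-1),(1,-1),(1,-2),(2,-2),(2,-1),(2,0),(1,0)$$

and

$$(3,0),(3,-1),(3,-2),(4,-2),(4,-1),(4,0),(5,0).$$

2. For $k=2,\dots,b$, cover the rectangle $\{1,\dots,5\}\times\{-2k,-2k+1\}$ by its boundary cycle. Columns $6,\dots,4b$ of these two rows form a copy of a notch on the right loops $2,\dots,b$. Let it bridge loops $k$ and $k+1$ if $k<b$, and put it in state 1 if $k=b$. Elsewhere, these loops keep their edges from $B$.

3. Replace the edge between $(3,-2b)$ and $(4,-2b)$ by the other three sides of the square below it. Now $(2,-2b-1)$ is the only vacancy.

Imagine the two terminals of each loop joined outside the fork, so that all links lie on cycles. The right loops $2,\dots,b$ lie on a single cycle. If two opposite sides of a unit square lie on different cycles, replacing them by the other two sides merges the cycles.

Do this at the squares with lower left corners $(1,-2k+1)$ for $k=2,\dots,b$. This attaches all the rectangles to the central loop. Then do it at the square with lower left corner $(2,-2)$, which attaches the first right loop. If $b\ge2$, do it also at $(4,-2)$, which attaches the remaining ones. The resulting filling is full. □

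### A.2 Lemma 10

*Proof.* Call a gap *exempt* if it is alive somewhere in a dirty round. There are $O(mj)$ exempt gaps. Define a multigraph $H$ on the loops with the following edges:

- all exempt gaps;
- for each notch in a clean round, the gap that it bridges, if any;
- for each fork in a clean round, a spanning forest of the graph that its links form on the loops.

We claim that $H$ is connected. Otherwise, label the loops 1 and 2 so that both labels occur and each component of $H$ has a single label. All loops alive in a dirty round have the same label, which we give to all vertices of that round. In a clean round, a vertex outside the servers gets the label of its loop. A vertex of $C$ inside a server lies on a link, because $C$ is a single cycle and uses the terminals. It gets the common label of the two ends of this link.

By Lemma 9, and because consecutive rounds share a loop, every edge of $C$ joins vertices with equal labels. So all of $C$ has one label, say 1.

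A loop that is alive in a clean round meets a plain row of it, and this row is covered by $C$. Thus a loop with label 2 is alive only in dirty rounds, and all loops of those rounds have label 2. Since consecutive rounds share a loop, this spreads to every round. Then all loops have label 2, a contradiction.

Choose a spanning tree $T'$ of $H$, and let $f:E(T)\to E(T')$ be the bijection of Lemma 2. If $f(e)$ comes from a server, assign the gap $e$ to that server. Otherwise $f(e)$ is an exempt gap, its path in $T$ is that single gap, and so $e$ itself is exempt.

For the same reason, a notch can receive only the gap that it bridges. The path in $T$ between two loops of a group stays within the group, so a fork receives only gaps of its selected group. If it receives all $k$ of them, then its forest has $k$ edges on $k+1$ loops and is connected. Its filling contains no cycle, and is therefore full. □
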